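# The Number of Particles Needed to Accelerate Markov Chain Monte Carlo on Discrete States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a swarm of interacting particles must be to accelerate the Metropolis–Hastings (MH) algorithm. Consider a reversible chain with $n$ states and spectral gap $\lambda$, accessible through local queries. Let $M\ll n$ particles start from an unknown warm distribution and interact arbitrarily. The best worst-case error after $T$ iterations is of order one for $T\ll\lambda^{-1/2}$, of order $\min\{1,\sqrt n/M\}$ for $\lambda^{-1/2}\ll T\ll\lambda^{-1}$, and of order $M^{-1/2}$ for $T\gg\lambda^{-1}$. The middle statement holds up to factors polynomial in $1/\lambda$ and in a regularity parameter. When these factors are $n^{o(1)}$, the threshold is sharp: $n^{1/2+o(1)}$ particles give every chain the Nesterov speedup, while $n^{1/2-\epsilon}$ particles cannot beat the relaxation time in the worst case. The same threshold holds from a single initial state for chains with few slow modes. The algorithms need neither the normalizing constant nor a histogram on the state space.

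**Keywords:** Markov chain Monte Carlo; Nesterov acceleration; interacting particle systems; score estimation; minimax lower bounds.

**AMS MSC:** 65C05, 60J22, 65C35, 68Q17.

## 1 Introduction

The Metropolis–Hastings (MH) algorithm samples a distribution $\pi$ on a finite set from local information alone. It needs only the neighbors of the current state and ratios of $\pi$. The price is the relaxation time $1/\lambda$, where $\lambda$ is the spectral gap. Since MH can be viewed as a gradient flow on the probability simplex (Maas, 2011), Nesterov's method suggests that $\lambda^{-1/2}$ iterations should be enough. Non-reversible lifts reach this order in some cases, but the general constructions use global knowledge of the chain (Chen et al., 1999; Apers et al., 2017).

Zhou et al. (2025) obtain the speedup from interaction instead. Their accelerated MCMC (aMCMC) algorithms move $M$ particles along a damped Hamiltonian flow. They prove the rate $\sqrt\lambda$ for the `Chi-squared` flow, and they observe particle errors of order $1/M$. The jump rates depend on the histogram of the swarm, so each of the $n$ states must be occupied. For example, their Ising experiment with $2^{13}$ states uses at least $2^{26}$ particles. They leave open whether a single chain can approximate the swarm, and how efficiently the score can be estimated. Birth–death and teleporting samplers likewise have fast rates in the mean-field limit (Lu et al., 2019; Lindsey et al., 2021). This leads to the following question:

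*How many particles does acceleration require? How accurate can an accelerated swarm be when almost all states are empty?*

We answer both parts for warm starts, allowing every possible interaction between the particles. Table 1 summarizes the result.

| Iterations | Best worst-case error | Attained by |
|---|---|---|
| $T\ll\lambda^{-1/2}$ | order one | any method |
| $\lambda^{-1/2}\ll T\ll\lambda^{-1}$ | $\min\{1,\sqrt n/M\}$ | Algorithm 1 |
| $T\gg\lambda^{-1}$ | $M^{-1/2}$ | independent MH chains |

*Table 1: Swarms of $M\ll n$ particles from a warm start. Theorem 3 gives the precise ranges and the suppressed factors.*

Acceleration therefore begins at about $\sqrt n$ particles. No single-chain method, with or without memory, accelerates all chains using local queries. Above the threshold the optimal error decays like $1/M$, and it reaches the Monte Carlo level only when $M$ is close to $n$. For a start from a single state, we show that about $\sqrt n$ particles mix in about $(\lambda_2\lambda_{k+1})^{-1/2}$ iterations, where $\lambda_i$ is the $i$-th smallest eigenvalue of the graph Laplacian and the swarm size depends polynomially on $k$.

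Several ingredients have precedents. Collisions among $\sqrt n$ walks have been used to test expansion (Goldreich and Ron, 2000), to diagnose mixing (Benjamini and Morris, 2007), to estimate the size of a graph (Katzir et al., 2011), and to identify clusters (Kapralov et al., 2026). Banerjee and Lofgren (2015) estimate transition probabilities by combining random walks with local exploration. Nazi et al. (2014) propose to stop a walk early and correct it using estimated probabilities, and Canonne et al. (2018) study the correction of an unknown sampling law. Our main lower bound extends the birthday argument of Goldreich and Ron (2002) to the regime with many collisions. To our knowledge, neither the threshold for acceleration nor the law $\sqrt n/M$ has been established before.

This paper is organized as follows. Section 2 defines the model and collects two tools. Section 3 states the main results. Sections 4 and 5 construct the samplers for warm and cold starts. Section 6 proves the lower bounds, and Section 7 discusses limitations.

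**Notations**

For a measure $\nu$ and a function $f$ on the state space $V$, write $\nu(f)=\sum_x\nu_xf(x)$. Let $\langle f,g\rangle=\pi(fg)$, with norm $\|\cdot\|$, and let $\delta_x=\mathbf 1_{\{x\}}/\pi_x$. Matrices act on functions from the left. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## 2 Preliminaries

### 2.1 Reversible Chains and Swarms

Let $P$ be a transition matrix on $V$, reversible with respect to $\pi>0$, with $P_{xx}\geqslant1/2$. The main example is $P=I+\frac12Q^{\mathrm{MH}}$, where $Q^{\mathrm{MH}}$ is the MH rate matrix. Distinct states $x,y$ are neighbors if $P_{xy}>0$. The target is available as $w=Z\pi$, with $Z$ unknown. The eigenvalues of $L=I-P$ are $0=\lambda_1\leqslant\lambda_2\leqslant\cdots\leqslant1$, and (Levin et al., 2009)
$$\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\leqslant\pi_x^{-1/2}e^{-\lambda_2t}.\tag{1}$$

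Throughout, we fix parameters
$$1/n\leqslant\lambda\leqslant c,\qquad K\geqslant C\log n,\qquad\kappa=K/\lambda .$$
In particular, $n$, $K$ and $\kappa$ may be assumed to exceed any given absolute constant.

An *instance* consists of such a chain and an initial law $\mu$, subject to four conditions: $|V|\leqslant n$, $\lambda_2\geqslant\lambda$, $\min_x\pi_x\geqslant e^{-K}$, and every state has at most $K$ neighbors. It is *warm* if $K^{-1}\leqslant\mu_x/\pi_x\leqslant K$ for all $x$. It is *cold* if $\mu$ is a point mass.

**Definition 1.** A *query* at $x$ returns $w_x$, the neighbors $y$ of $x$, and the numbers $P_{xy}$ and $w_y$. A state is *seen* if it is an initial position or has been returned by a query.

An $(M,T)$-*swarm* starts $M$ particles independently from $\mu$. In each of $T$ iterations it queries the occupied states and then places every particle on a seen state. It may use any randomized rule that depends on the parameters and on the whole history. Its output is the final empirical distribution $\hat p$. The swarm is $\varepsilon$-*accurate* on an instance if
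$$\mathbb P\big(|\hat p(f)-\pi(f)|>\varepsilon\big)\leqslant1/4\qquad\text{for every }f:V\to[0,1].$$

The swarm is not given the graph, $Z$ or $\mu$. The definition allows momentum variables, memory, cloning and global communication. It includes the aMCMC jump process when all states are occupied.

Both of our samplers build a nonnegative measure $\nu$ and then resample from it. For $f:V\to[0,1]$ we will use
$$\Big|\frac{\nu(f)}{\nu(V)}-\pi(f)\Big|\leqslant|\nu(f)-\pi(f)|+|\nu(V)-1|.\tag{2}$$

### 2.2 The Green Function

Set $\alpha=1/(2\kappa)$ and define
$$g(x,y)=\big((\alpha+L)^{-1}\delta_x\big)(y)=\sum_{t\geqslant0}(1+\alpha)^{-t-1}\frac{P^t(x,y)}{\pi_y}.$$
The operator $(\alpha+L)^{-1}$ preserves positivity and has supremum norm $1/\alpha$. The function $g$ is symmetric, and $\pi(g(x,\cdot))=1/\alpha$. Hence
$$\pi\{y:g(x,y)\geqslant H\}\leqslant\frac1{\alpha H}\qquad\text{for }H>0.\tag{3}$$

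### 2.3 Collisions

**Lemma 2.** *Let $\xi_1,\dots,\xi_m\sim p$ and $\xi_1',\dots,\xi_m'\sim q$ be independent, and let $X=m^{-2}\sum_{a,b}\mathbf 1\{\xi_a=\xi_b'\}/\pi_{\xi_a}$. Then*
$$\mathbb EX=\sum_z\frac{p_zq_z}{\pi_z},\qquad\operatorname{Var}X\leqslant\frac1{m^2}\sum_z\frac{p_zq_z}{\pi_z^2}+\frac1m\sum_z\frac{p_zq_z(p_z+q_z)}{\pi_z^2}.$$

**Proof.** Two summands are independent unless they share $a$ or $b$. There are $m^2$ ordered pairs sharing both indices, and at most $m^3$ sharing only a specified one. Bound each covariance by the expected product. ∎

## 3 Swarm Size and Acceleration

Let $\mathcal E(M,T)$ be the infimum of all $\varepsilon$ such that some $(M,T)$-swarm is $\varepsilon$-accurate on every warm instance.

**Theorem 3 (warm start).** *Let $1\leqslant M\leqslant n/2$ and $T\geqslant1$.*

*(a) If $T\leqslant c\lambda^{-1/2}$ and $M\leqslant cn\sqrt\lambda$, then $\mathcal E(M,T)\geqslant c$.*

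*(b) If $T\geqslant CK^3\lambda^{-1/2}$, then $\mathcal E(M,T)\leqslant\kappa^{13}\sqrt n/M$.*

*(c) If $T\leqslant c/\lambda$, then*
$$\mathcal E(M,T)\geqslant c\min\Big\{1,\frac{\sqrt n}{MT\log n}\Big\}.$$

*(d) If $T\geqslant K/\lambda$, then $cM^{-1/2}\leqslant\mathcal E(M,T)\leqslant2M^{-1/2}$.*

Suppose $\kappa=n^{o(1)}$, so that MH is much cheaper than enumerating the states. Then (b) and (c) give
$$\mathcal E(M,T)=n^{\pm o(1)}\min\{1,\sqrt n/M\}\qquad\text{for }CK^3\lambda^{-1/2}\leqslant T\leqslant c/\lambda .$$
Part (c) also explains the swarm sizes used by aMCMC. For $M\geqslant C$, matching the accuracy $2M^{-1/2}$ of independent chains within $c/\lambda$ iterations requires $M\geqslant cn/\kappa^2$.

**Theorem 4 (cold start).** *Let $k\geqslant1$, $\lambda\leqslant\bar\lambda\leqslant1$ and $0<\varepsilon<1/2$.*

*(a) There is an $(M,T)$-swarm that is $\varepsilon$-accurate on every instance with $\lambda_{k+1}\geqslant\bar\lambda$, whatever its initial law, provided that*
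$$M\geqslant\sqrt n\,\Big(\frac{kK\bar\lambda}{\varepsilon\lambda}\Big)^{C},\qquad T\geqslant\frac{CK\big(K+\log(1/\varepsilon)\big)}{\sqrt{\lambda\bar\lambda}}.$$

*(b) If $1\leqslant T\leqslant c/\lambda$ and $MT\log n\leqslant\sqrt n$, then no $(M,T)$-swarm is $c$-accurate on all cold instances with $\lambda_3\geqslant1/8$.*

The hypothesis in (a) describes a multimodal target with at most $k$ modes, each of which relaxes in time $1/\bar\lambda$. For $\bar\lambda=1/8$, $k\geqslant2$ and $k\kappa=n^{o(1)}$, the threshold is again $n^{1/2+o(1)}$.

## 4 Acceleration from a Warm Start

With fewer than $n$ particles, the ratio $\mu_x/\pi_x$ cannot be estimated at a typical state. We estimate it on superlevel sets of $g$ instead. Because $g$ is symmetric, a state can recognize the particles that would discover it. This makes an unbiased reweighting possible.

### 4.1 A Sparse Damped Hamiltonian Flow

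We first compute these sets in about $\lambda^{-1/2}$ iterations. This is a local PageRank problem (Andersen et al., 2006) in the variational form of Fountoulakis et al. (2019). Accelerated algorithms with much better total work are known (Zhou, 2026). Here we need to control the iterations and the number of visited states for arbitrary $\pi$. We combine the extragradient scheme of Korpelevich (1976) with the relaxed hard thresholding of Jain et al. (2014).

**Lemma 5.** *For $1\leqslant H\leqslant n$ there is a deterministic procedure that starts at a seen state $x$ and runs for at most $CK^3\lambda^{-1/2}$ iterations. It returns a function $u_x$, supported on seen states, with*
$$\|u_x-g(x,\cdot)\|_\infty\leqslant H/2 .$$
*It uses $W_H(x)$ particles, where $\sum_x\pi_xW_H(x)\leqslant C\kappa^4n/H$. If it is run with $\rho\pi$ and $H/\rho$ in place of $\pi$ and $H$, it returns $u_x/\rho$.*

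**Proof.** *Step 1: a sparse approximation.* Put $h=\alpha H/4$. Let $u^*$ minimize
$$\tfrac12\langle u,(\alpha+L)u\rangle-\langle\delta_x-h,u\rangle\qquad\text{over }u\geqslant0,$$
and let $r^*=\delta_x-(\alpha+L)u^*$. Optimality gives $r^*\leqslant h$, with equality where $u^*>0$. Where $u^*=0$ we have $r^*=\delta_x+Pu^*\geqslant0$. Thus $0\leqslant r^*\leqslant h$, and so $u^*\leqslant g(x,\cdot)$. On the support of $u^*$,
$$(1+\alpha)g(x,\cdot)=\delta_x+Pg(x,\cdot)\geqslant\delta_x+Pu^*\geqslant h .$$
The support therefore has size at most $s(x)=|\{z:g(x,z)\geqslant h/2\}|$. By symmetry and (3),
$$\sum_x\pi_xs(x)=\sum_z\pi\{x:g(z,x)\geqslant h/2\}\leqslant\frac{8n}{\alpha^2H}.\tag{4}$$

*Step 2: the flow.* Orient each edge $e=(y,z)$, give it weight $\omega_e=\pi_yP_{yz}$, and set $(\nabla u)_e=u(z)-u(y)$. With the $\omega$-weighted inner product on edges, $\nabla^*\nabla=L$ and $\|\nabla\|\leqslant1$. Let $\gamma=\sqrt\alpha$. For a pair $\zeta=(u,\psi)$, with $\psi$ a function on edges, define
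$$F(\zeta)=\big(\gamma u+\nabla^*\psi-\gamma^{-1}(\delta_x-h),\ \gamma\psi-\nabla u\big).$$
The equation $\dot\zeta=-F(\zeta)$ is a variant of the `Chi-squared` flow, with a source and with damping in both variables. The map $F$ is $2$-Lipschitz, and $\langle F(\zeta)-F(\tilde\zeta),\zeta-\tilde\zeta\rangle=\gamma\|\zeta-\tilde\zeta\|^2$.

At $\zeta^*=(u^*,\gamma^{-1}\nabla u^*)$ we have $F(\zeta^*)=(\gamma^{-1}(h-r^*),0)$. Consequently
$$\langle F(\zeta),\zeta-\zeta^*\rangle\geqslant\gamma\|\zeta-\zeta^*\|^2\qquad\text{whenever }u\geqslant0.\tag{5}$$
Moreover, $\|\zeta^*\|^2=\alpha^{-1}\langle u^*,\delta_x-h\rangle\leqslant\alpha^{-1}\|\zeta^*\|\|\delta_x\|$, so $\|\zeta^*\|\leqslant e^{K/2}/\alpha$.

Let $\Pi(u,\psi)=(u_+,\psi)$, and consider the step
$$\zeta'=\Pi\big(\zeta-\tfrac14F(\zeta)\big),\qquad\zeta^+=\Pi\big(\zeta-\tfrac14F(\zeta')\big).$$
The two projection inequalities read
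$$\tfrac12\langle F(\zeta'),\zeta^+-\zeta^*\rangle\leqslant\|\zeta-\zeta^*\|^2-\|\zeta-\zeta^+\|^2-\|\zeta^+-\zeta^*\|^2,$$
$$\tfrac12\langle F(\zeta),\zeta'-\zeta^+\rangle\leqslant\|\zeta-\zeta^+\|^2-\|\zeta-\zeta'\|^2-\|\zeta'-\zeta^+\|^2 .$$
Add them, apply (5) at $\zeta'$, and use $\frac12\langle F(\zeta')-F(\zeta),\zeta'-\zeta^+\rangle\leqslant\frac14\|\zeta-\zeta'\|^2+\|\zeta'-\zeta^+\|^2$. This gives
$$\|\zeta^+-\zeta^*\|^2\leqslant\|\zeta-\zeta^*\|^2-\tfrac\gamma2\|\zeta'-\zeta^*\|^2-\tfrac34\|\zeta-\zeta'\|^2\leqslant(1-\tfrac\gamma4)\|\zeta-\zeta^*\|^2 .$$

*Step 3: truncation.* Consider the orthonormal coordinates $\sqrt{\pi_z}\,u(z)$ and $\sqrt{\omega_e}\,\psi_e$. After each step, keep the $b$ largest in absolute value and set the others to zero, breaking ties by a fixed rule.

The vector $\zeta^*$ has at most $s'=(K+1)s(x)$ nonzero coordinates. Suppose $b>s'$, and let $D=\|\zeta^+-\zeta^*\|$. If a coordinate is dropped, then at least $b-s'$ kept coordinates lie outside the support of $\zeta^*$. Each dropped coordinate therefore has size at most $D/\sqrt{b-s'}$. Dropping coordinates outside that support does not increase the distance to $\zeta^*$. Dropping those inside increases it by at most $D\sqrt{s'/(b-s')}$.

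If $b\geqslant257s'/\alpha$, a truncated step thus multiplies the distance by at most $(1-\gamma/8)(1+\gamma/16)\leqslant1-\gamma/16$.

*Step 4: the procedure.* For $b=1,2,4,\dots$, run $\lceil CK/\gamma\rceil$ truncated steps from $\zeta=0$. Return $u$ at the first $b$ for which
$$\|\delta_x-(\alpha+L)u\|_\infty\leqslant2h .$$
This test implies $\|u-g(x,\cdot)\|_\infty\leqslant2h/\alpha=H/2$. It is passed once $b\geqslant257s'/\alpha$. Indeed, since $\log(1/\alpha)\leqslant CK$, we then have
$$\|(\alpha+L)(u-u^*)\|_\infty\leqslant2e^{K/2}\|\zeta-\zeta^*\|\leqslant h .$$

The projection removes the constant term $-h$ away from the current support. So the first component of $\zeta'$ is supported on $x$, the support of $u$, and the endpoints of the edges carrying $\psi$. Each step therefore takes two iterations with at most $2b+1$ queries, all at seen states. The test needs only queries on the support of $u$.

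At most $CK$ values of $b$ are tried, so the procedure takes at most $CK^2\sqrt\kappa$ iterations. It uses at most $CK(1+s(x))/\alpha$ particles, and (4) gives the stated average. The last claim follows from homogeneity. ∎

### 4.2 Neighborhoods and Levels

Fix thresholds $H_j=2^{-j}H_0$ for $0\leqslant j\leqslant J$, where
$$J+1\leqslant K,\qquad4\kappa\leqslant H_J\leqslant H_0\leqslant n.\tag{6}$$
Let $u^j_x$ be the output of Lemma 5 at threshold $H_j$, and define
$$B_j(x)=\{y:u_x^j(y)\geqslant H_j\},\qquad S_j(y)=\{x:u_y^j(x)\geqslant2H_j\}.$$
Since $g$ is symmetric,
$$g(x,y)\geqslant4H_j\ \Rightarrow\ x\in S_j(y)\ \Rightarrow\ y\in B_j(x)\ \Rightarrow\ g(x,y)\geqslant H_j/2.\tag{7}$$
Together with (3), this gives
$$\pi(B_j(x))\leqslant\frac2{\alpha H_j},\qquad\pi\{x:y\in B_j(x)\}\leqslant\frac2{\alpha H_j}.\tag{8}$$

Call $y$ *heavy* if $\pi_y>1/(16H_0)$, and *light* otherwise. The *level* of a light state $y$ is the least $j\leqslant J$ such that
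$$\pi(S_j(y))\geqslant\frac1{64KH_j}.\tag{9}$$
The level is $\infty$ if there is no such $j$. Let $Y_j$ be the set of light states of level $j$, and let $Y_{>j}$ be the set of those of larger level.

States of high level are expensive to treat. The next lemma shows that their mass decreases as fast as their cost increases.

**Lemma 6.** *For $0\leqslant j\leqslant J$ we have $\pi(Y_{>j})\leqslant4\kappa^22^{-j}$.*

**Proof.** Fix $y\in Y_{>j}$ and write $g=g(y,\cdot)$. Partition $V$ into
$$U=\{g\geqslant8H_0\},\qquad U'=\{4H_j\leqslant g<8H_0\},\qquad U''=\{g<4H_j\}.$$
Since $y$ is light, $g(y)\geqslant1/(2\pi_y)\geqslant8H_0$, so $y\in U$. Run the chain from $y$ for $t=\lceil\kappa\rceil$ steps. By (1), (3) and (6), it ends in $U''$ with probability at least $3/4$.

Condition (9) fails for every $i\leqslant j$. By (7),
$$\pi(g\mathbf 1_{U'})\leqslant\sum_{i=0}^j8H_i\,\pi\{g\geqslant4H_i\}\leqslant\frac18 .$$
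As $(1+\alpha)^{t+1}\leqslant2$, the expected number of visits to $U'$ up to time $t$ is at most $1/4$. Hence, with probability at least $1/2$, the chain jumps directly from some $x\in U$ to some $z\in U''$. For such a jump, $P_{zx}g(x)\leqslant(1+\alpha)g(z)$, and therefore $P_{zx}\leqslant2^{-j}$.

In the stationary chain, a given step is a jump $x\to z$ between distinct states with $P_{zx}\leqslant2^{-j}$ with probability
$$\sum_z\pi_z\sum_{x\neq z}P_{zx}\mathbf 1\{P_{zx}\leqslant2^{-j}\}\leqslant K2^{-j}.$$
Thus $\frac12\pi(Y_{>j})\leqslant tK2^{-j}\leqslant2\kappa^22^{-j}$. ∎

### 4.3 The Sampler and Its Error

Put $\varepsilon_0=\sqrt n/M$. We may assume $\varepsilon_0\leqslant\kappa^{-13}$, since Theorem 3(b) is trivial otherwise. As $M\leqslant n$, we have $1/M\leqslant\varepsilon_0^2$ and $\sqrt n\geqslant\kappa^{13}$. Set
$$J=\lceil\log_2(1/\varepsilon_0)\rceil,\qquad E_j=\lceil2^{-j}\varepsilon_0^{-2}\kappa^{-12}\rceil .$$
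The number inside the second ceiling is at least one for $j\leqslant J$, and $\sum_jE_j\leqslant M/5$.

**Algorithm 1: Accelerated sampling from a warm start.** Form four groups of $m=\lfloor M/4\rfloor$ particles and record their initial positions.

1. Let $\rho$ be the statistic $X$ of Lemma 2 for the first two groups. Set $H_j=2^{-j}\rho M\kappa^{-5}$.
2. Let the particles of the third group arrive at the times of a Poisson process of rate one. Let $N(S)$ be the first arrival time of a particle whose initial position lies in $S$.
3. Give mass $\pi_y$ to every heavy state $y$ found by the third group.
4. For each $j\leqslant J$, take $E_j$ new positions $x$ from the fourth group. For all of them in parallel:
   - Compute $B_j(x)$.
   - Choose $y\in B_j(x)$ with probability $\frac12\alpha H_j\pi_y$, and choose nothing with the remaining probability. This is possible by (8).
   - Compute $S_0(y),\dots,S_j(y)$. If $y\in Y_j$ and $x\in S_j(y)$, add mass $2N(S_j(y))/(\alpha H_jE_j)$ at $y$.
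5. Let $\nu$ be the resulting measure. Place the $M$ particles independently according to $\nu/\nu(V)$.

If a step cannot be completed with the available particles and iterations, the algorithm stops with an arbitrary output.

The constant $Z$ is never needed. The function $\rho\pi$ depends only on ratios of $w$, and $H_j/\rho$ is known. These determine all the sets, tests and probabilities above, as well as the measure $\rho\nu$.

**Proof of Theorem 3(b).** *The thresholds.* By Lemma 2, $\mathbb E\rho=\sum_z\mu_z^2/\pi_z\in[1,K]$ and
$$\operatorname{Var}\rho\leqslant K^2(n/m^2+2/m)\leqslant CK^2\varepsilon_0^2 .$$
Hence $\rho\in[1/2,2K]$ with probability at least $0.99$. Condition on such a value. Then (6) holds, because $H_J\geqslant\sqrt n/(4\kappa^5)$.

*The third group.* For $y\in Y_j$, write $S_y=S_j(y)$. By (9),
$$\mu(S_y)\geqslant\frac1{64K^2H_j}.\tag{10}$$
Each set $S_y$ and each heavy singleton thus has $\mu$-mass at least $1/(64K^2H_0)\geqslant2K/m$. There are at most $n$ such sets, so the third group meets all of them except with probability $ne^{-2K}\leqslant0.01$.

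*The number of particles.* In Step 4 the law of $x$ is at most $K\pi$. By (8), so is the law of the chosen state $y$. By Lemma 5, the expected number of particles needed is at most
$$\sum_{j\leqslant J}E_j\cdot\frac{CK\kappa^4n}{H_j}\leqslant\frac{CM}\kappa\leqslant\frac M{100}.$$
So $M$ particles suffice with probability at least $0.99$. The procedure of Lemma 5 is called twice in succession, which gives the bound on $T$.

Outside these exceptional events, $\nu$ coincides with the measure obtained from an infinite third group and unlimited particles. We now analyze that measure.

*The mean.* Fix $f:V\to[0,1]$, and let $\nu_j$ be the mass added at level $j$. By (7), the conditional mean of $\nu_j(f)$ given the third group and its arrival times is
$$\bar\nu_j(f)=\sum_{y\in Y_j}\pi_yf(y)\,\mu(S_y)N(S_y).$$
The variable $N(S)$ is exponential with rate $\mu(S)$. Therefore $\mathbb E\nu_j(f)=\pi(f\mathbf 1_{Y_j})$.

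*The variance.* The pair $N(S),N(S')$ has the bivariate exponential law of Marshall and Olkin (1967), whose correlation is $\mu(S\cap S')/\mu(S\cup S')$. By (7) and (8),
$$\operatorname{Var}\bar\nu_j(f)\leqslant\sum_{y\in Y_j}\frac{\pi_y}{\mu(S_y)}\sum_{x\in S_y}\mu_x\,\pi\{y'\in Y_j:x\in S_{y'}\}\leqslant\frac{2\pi(Y_j)}{\alpha H_j}.$$
The $E_j$ contributions are conditionally independent, and $\mathbb EN(S)^2=2/\mu(S)^2$. By (10), the expected conditional variance is at most
$$\frac4{\alpha H_jE_j}\sum_{y\in Y_j}\frac{\pi_y}{\mu(S_y)}\leqslant\frac{256K^2\pi(Y_j)}{\alpha E_j}.$$
Lemma 6 gives $\pi(Y_j)\leqslant8\kappa^22^{-j}$. The factor $2^{-j}$ cancels against $H_j$ and $E_j$, so $\operatorname{Var}\nu_j(f)\leqslant C\kappa^{17}\varepsilon_0^2$ for every $j$.

*Conclusion.* Heavy states receive their exact mass. The only states left out are those of $Y_{>J}$, whose mass is at most $4\kappa^2\varepsilon_0$. Summing over the levels gives
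$$\big(\mathbb E|\nu(f)-\pi(f)|^2\big)^{1/2}\leqslant C\kappa^{10}\varepsilon_0 .$$
Apply this to $f$ and to the constant $1$, and use (2) and Chebyshev's inequality. Step 5 adds an error with variance at most $1/M\leqslant\varepsilon_0^2$. Including the exceptional events, the error is at most $\kappa^{13}\varepsilon_0$ with probability at least $3/4$. ∎

## 5 Acceleration from a Cold Start

From a single state $x_0$, the swarm must first discover where $\pi$ has its mass. We grow an explored region by cloning particles where their density is low and thinning them where it is high.

It suffices to prove Theorem 4(a) with accuracy $5\varepsilon$. Take $x_0$ to be the initial position of the first particle. Set
$$s=\lceil K/\bar\lambda\rceil,\qquad A=P^s,\qquad\ell=\big\lceil5\sqrt{\bar\lambda/\lambda}\big\rceil,\qquad\theta=\frac\varepsilon{3\ell^3},$$
$$R=1+\ell\lceil K+\log(1/\varepsilon)\rceil,\qquad m=\lceil600kR^2/\theta^3\rceil .$$
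The spectral gap of $A^2$ is at least $1-e^{-2\lambda/\bar\lambda}\geqslant9/\ell^2$. The hypothesis on $\lambda_{k+1}$ gives
$$\sum_y\pi_y\|A\delta_y\|^2=\operatorname{tr}A^2\leqslant k+ne^{-2K}\leqslant2k.\tag{11}$$

### 5.1 The Selection Scheme

**Algorithm 2: Accelerated sampling from a cold start.** Set $\phi_0=\mathbf 1_{\{x_0\}}$. For $r=1,\dots,R$:

1. Put $\Phi_r=\phi_0+\dots+\phi_{r-1}$, $a_r=\pi(\Phi_r)$ and $G_r=A^2\Phi_r$.
2. Draw $m$ independent candidates from $\pi G_r/a_r$, by running $2s$ steps of $P$ from the law $\pi\Phi_r/a_r$.
3. Accept each candidate $y$ with probability $\min\{1,\theta/G_r(y)\}$.
4. Set $\phi_r=\frac{a_r}{\theta m}\sum_{y\text{ accepted}}\delta_y$.

Finally, resample the particles from the normalization of $\nu=\pi\phi_R$.

The functions $\phi_r$ involve only ratios of $w$. We first analyze the scheme with exact values of $G_r$. Section 5.3 replaces them by collision estimates.

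### 5.2 Growth of the Explored Region

Define $h_r=\min\{1,G_r/\theta\}$ and $v_r=\pi(h_r)$. The functions $h_r$ increase with $r$, and we regard them as indicators of the explored region. Since $G_1\leqslant1$, we have $v_1\geqslant\pi_{x_0}\geqslant e^{-K}$.

Write $\mathbb E_r$ for expectation given the stages before $r$. Then $\mathbb E_r\phi_r=h_r$. Independence of the candidates and (11) give
$$\mathbb E_r\big(\pi(\phi_r)-v_r\big)^2\leqslant\frac{a_rv_r}{\theta m},\qquad\mathbb E_r\|A(\phi_r-h_r)\|^2\leqslant\frac{2ka_r}{\theta m}.\tag{12}$$
The second bound says that few samples represent a distribution on the slow modes, a principle also used by Koehler et al. (2024).

Call stage $r$ *good* if $|\pi(\phi_r)-v_r|\leqslant\theta v_r$ and $\|A(\phi_r-h_r)\|^2\leqslant\theta^2v_r$. If all stages before $r$ are good, then
$$\theta v_r\leqslant a_r\leqslant2Rv_r,\qquad\|A\Phi_r\|\leqslant2R\sqrt{v_r}.\tag{13}$$
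By (12), stage $r$ then fails to be good with probability at most $6kR/(\theta^3m)$. Hence all stages are good with probability at least $0.99$.

The next lemma adapts the argument by which Alon and Milman (1985) bound the diameter of a graph. It is the source of the square root.

**Lemma 7.** *If all stages are good, then $v_R\geqslant1-\varepsilon$.*

**Proof.** Where $h_{i+1}<1$, we have $A^2\phi_i\leqslant G_{i+1}=\theta h_{i+1}$. Therefore
$$\langle A^2h_i,1-h_{i+1}\rangle=\langle A^2\phi_i,1-h_{i+1}\rangle+\big(v_i-\pi(\phi_i)\big)+\langle A^2(\phi_i-h_i),h_{i+1}\rangle\leqslant3\theta v_{i+1}.\tag{14}$$

Fix $r\leqslant R-\ell$ with $1-v_r\geqslant\varepsilon$. Let $(X,Y)$ be one step of the stationary chain $A^2$, and let $U,U'$ be independent uniform variables on $[0,1]$. Define
$$\Psi(x,u)=\sum_{i=r}^{r+\ell-1}\mathbf 1\{u\leqslant h_i(x)\}.$$
The function $\Psi$ equals $\ell$ with probability $v_r$, and equals $0$ with probability at least $1-v_{r+\ell}$. Its variance is thus at least $\ell^2v_r(1-v_{r+\ell})$. The chain $(X,U)\to(Y,U')$ is reversible with gap at least $9/\ell^2$. Its Poincaré inequality yields
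$$9v_r(1-v_{r+\ell})\leqslant\mathbb E\big(\Psi(X,U)-\Psi(Y,U')\big)_+^2 .$$

Any decrease of $\Psi$ requires $\Psi(X,U)>0$ and $\Psi(Y,U')<\ell$. It therefore has probability at most
$$\min\{v_{r+\ell},1-v_r\}\leqslant2v_{r+\ell}(1-v_r),$$
where we used that the two numbers in the minimum have sum at least one.

A decrease by two or more requires $U\leqslant h_i(X)$ and $U'>h_{i+1}(Y)$ for some $i$ with $r\leqslant i\leqslant r+\ell-2$. By (14), such decreases contribute at most $3\theta\ell^3v_{r+\ell}\leqslant v_{r+\ell}(1-v_r)$ to the expectation. Altogether,
$$3v_r(1-v_{r+\ell})\leqslant v_{r+\ell}(1-v_r).$$
Thus the odds $v_r/(1-v_r)$ triple every $\ell$ stages while $1-v_r\geqslant\varepsilon$. They start above $e^{-K}$, so the choice of $R$ proves the claim. ∎

### 5.3 Estimating the Density by Collisions

**Proof of Theorem 4(a).** Fix $f:V\to[0,1]$, and suppose the stages before $R$ are good. The proof of Lemma 7 uses only those stages. Hence $\mathbb E_R\,\nu(f)=\pi(h_Rf)$ is within $\varepsilon$ of $\pi(f)$. As in (12), the conditional variance is at most $2R/(\theta m)\leqslant\varepsilon^2/300$. Apply this also to the constant $1$, use (2), and resample $M\geqslant25/\varepsilon^2$ particles. The exact scheme then has error at most $5\varepsilon$ with probability at least $0.95$.

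It remains to implement Step 3. Put $b=A\Phi_r$, $p=\pi b/a_r$ and $q=A(y,\cdot)$. Then
$$G_r(y)=a_r\sum_z\frac{p_zq_z}{\pi_z}.$$
Both $p$ and $q$ can be sampled in $s$ steps of $P$. For each candidate, draw $m'$ fresh samples from each law and use $\tilde G(y)=a_rX$, with $X$ as in Lemma 2. This estimate involves only ratios of $w$. Summing the variance bound of Lemma 2 against $\pi_y$ gives
$$\Sigma_r:=\sum_y\pi_y\operatorname{Var}\tilde G(y)\leqslant\frac{a_r}{m'^2}\sum_zb(z)+\frac{\|b\|^2}{m'}+\frac{a_r}{m'}\sum_z\pi_zb(z)\|A\delta_z\|^2.\tag{15}$$

Couple the exact and estimated schemes until their first different decision. The acceptance probabilities differ by at most $|\tilde G-G_r|/\max\{\theta,G_r\}$. Given the past, a fixed candidate is therefore treated differently with probability at most
$$\frac1{a_r}\sum_y\pi_yh_r(y)\,\mathbb E_r|\tilde G(y)-G_r(y)|\leqslant\frac{\sqrt{v_r\Sigma_r}}{a_r}\leqslant\Big(\frac{\Sigma_r}{\theta a_r}\Big)^{1/2}.$$

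In the exact scheme $\mathbb E\phi_i\leqslant1$ pointwise, so $\mathbb Eb\leqslant R$ pointwise. Now use (11), (13), (15) and Jensen's inequality. The probability of a first different decision at a stage whose predecessors are all good is at most
$$Rm\,\theta^{-1/2}\Big(\frac{Rn}{m'^2}+\frac{4R^2/\theta+2Rk}{m'}\Big)^{1/2}.$$
This is below $0.01$ for $m'=\lceil\sqrt n\,(kR/\theta)^C\rceil$. The estimated scheme is thus $5\varepsilon$-accurate. It uses $2mm'$ particles and $CsR$ iterations, as claimed. ∎

## 6 Lower Bounds

### 6.1 The Monte Carlo Regime

**Proposition 8.** *Suppose $\pi$ is uniform on $n$ states and $M\leqslant n/2$. Then no swarm is $(20\sqrt M)^{-1}$-accurate, whatever $T$ and $\mu$ are.*

**Proof.** Choose the values $f(x)$ independently and uniformly in $[0,1]$. Given $\hat p$, the variable $\hat p(f)-\pi(f)$ is log-concave, with variance
$$\frac1{12}\Big(\sum_x\hat p_x^2-\frac1n\Big)\geqslant\frac1{24M}.$$
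A log-concave density on the line is bounded by the reciprocal of its standard deviation. So the error is at most $(20\sqrt M)^{-1}$ with probability less than $1/2$. The same is then true for some fixed $f$. ∎

The next subsection provides warm instances with uniform target on $n$ states. This proves the lower bound in Theorem 3(d). The upper bound follows by running independent chains and applying (1) and Chebyshev's inequality.

### 6.2 Two Hidden Modes

**Proposition 9.** *Let $M\leqslant n/2$, $1\leqslant T\leqslant c/\lambda$ and $\varepsilon=c\min\{1,\sqrt n/(MT\log n)\}$. No $(M,T)$-swarm is $\varepsilon$-accurate on all warm instances with $\lambda_3\geqslant1/8$. The same holds for cold instances.*

This proves Theorem 3(c) and Theorem 4(b). The idea is that a swarm can learn the relative size of two hidden modes only from collisions.

**Proof.** *Step 1: the instances.* Let $d=\lceil64\log n\rceil$. Let $0<\delta\leqslant1/4$ be such that $(1+\delta)n/2$ is an integer. For a sign $\tau\in\{\pm1\}$, choose labels $\sigma:V\to\{\pm1\}$ uniformly at random subject to having $n_a=(1+\tau a\delta)n/2$ states of label $a$. Define
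$$q_\tau(a,-a)=\frac{4\lambda}{1+\tau a\delta}=1-q_\tau(a,a),\qquad\Theta(x,y)=\frac{q_\tau(\sigma_x,\sigma_y)}{n_{\sigma_y}}.$$
The matrix $\Theta$ is symmetric and stochastic. The eigenvalues of $I-\Theta$ are $0$, $8\lambda/(1-\delta^2)$, and $1$ with multiplicity $n-2$.

Join each pair $x\neq y$ by an independent Poisson number $m_{xy}$ of edges, with mean $d\,\Theta(x,y)$. Set $P_{xy}=m_{xy}/(4d)$ and $w\equiv1$. All degrees are at most $2d$, except with probability $1/n$.

We use the matrix Chernoff bound (Tropp, 2012). It states that if independent positive semidefinite matrices of dimension at most $n$ have norms at most $\eta$ and expectations summing to $I$, then their sum is at least $I/2$ except with probability $ne^{-1/(8\eta)}$. It extends to Poisson sums by binomial approximation.

The expected Laplacian of our multigraph is $d(I-\Theta)$. After normalizing by it on the complement of the constants, each edge contributes a matrix of norm at most $d^{-1}(2+1/(2n\lambda))\leqslant4/d$. Hence $L\succeq(I-\Theta)/8$ except with probability $1/n$. With probability at least $1-2/n$, we obtain a valid chain with $\lambda_2\geqslant\lambda$ and $\lambda_3\geqslant1/8$.

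For the warm start take $\mu_x=1/(2n_{\sigma_x})$. For the cold start, draw the common initial state from this law. In both cases let $f=\mathbf 1\{\sigma=1\}$, so that $\pi(f)=(1+\tau\delta)/2$.

Put $N=200MTd$. If $3N>n$, the claim follows from Proposition 8. Otherwise choose $\delta\in[\delta_0,2\delta_0]$, where $\delta_0=c_0\min\{1,\sqrt n/N\}$ and $c_0$ is a small absolute constant. The integrality condition can be met because $n$ is large.

*Step 2: an accurate swarm reveals $\tau$.* Suppose the swarm is $\delta/4$-accurate on every valid instance, and extend it arbitrarily to the other graphs. Sample $m=\lceil32/\delta^2\rceil$ of its final particles with replacement, and guess that $\tau$ is their majority label. By Hoeffding's inequality, under either sign this guess is wrong with probability at most $1/4+2/n+e^{-4}$.

*Step 3: generating the graph as it is queried.* When $x$ is first queried, make a Poisson$(d)$ number of independent draws from $\Theta(x,\cdot)$. Ignore the draws equal to $x$ or to a previously queried state, and use the others as the new edges at $x$. This reproduces the law of the graph. Count the initial samples as draws too. The expected number of draws is at most $2MTd$. Stopping after $N$ draws therefore changes the outcome with probability at most $0.01$.

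The draws form a forest of depth at most $T$. Its roots are the initial samples, and the parent of a draw made at $x$ is the first draw that produced $x$. Root labels are fair signs under both hypotheses. Every other label is generated from its parent's label by $q_\tau$.

Given the past and its own label $a$, a draw equals a specified seen state $z$ with probability $\mathbf 1\{\sigma_z=a\}/n_a$. Otherwise it is a uniformly random unseen state, because the unseen labels are exchangeable.

We realize this choice in two stages. If $u$ states have been seen, then with probability $3u/n\leqslant1$ we *propose* a uniformly chosen seen state $z$. We accept the proposal with probability
$$\mathbf 1\{\sigma_z=a\}\,\frac2{3(1+\tau a\delta)}.$$
If no proposal is accepted, the draw is a new state. Whether a proposal is made, and which state is proposed, depends neither on the labels nor on $\tau$.

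*Step 4: the available information.* Consider an observer who sees the whole process except the labels. At each proposal we reveal the labels of the current draw, of the first draw of $z$, and of all their ancestors, from the roots downward. We then reveal whether the proposal is accepted. At the end we reveal the labels of the $m$ sampled particles, with their ancestors, in the same way.

The revealed draws are closed under taking ancestors, and unrevealed labels have influenced nothing that is observed. So each newly revealed label is a fair sign or has conditional law $q_\tau(a,\cdot)$, where $a$ is the known label of its parent. Between the two values of $\tau$, it contributes at most $C\lambda\delta^2$ to the Kullback–Leibler divergence. An acceptance decision contributes at most $C\delta^2$. Nothing else contributes.

The expected number of proposals is at most $3N^2/n$. By the chain rule, the divergence between the two laws of the observations is at most
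$$C\delta^2\Big(\frac{N^2}n(1+\lambda T)+m\lambda T\Big)\leqslant C(c_0^2+c).$$
For small constants, Pinsker's inequality bounds their total variation distance by $0.1$. But the observer can carry out the test of Step 2, which errs with probability at most $0.3$ under either sign. This forces a distance of at least $0.4$, a contradiction. ∎

### 6.3 Below the Nesterov Time

**Proof of Theorem 3(a).** Take a cubic expander with an even number $m$ of edges. Replace every edge by a path with $9\ell$ interior states. Let $\pi$ be uniform, and let $P_{xy}=1/6$ for neighbors.

Let $u$ have mean zero over the original vertices, and let $D$ be the sum of its squared differences over all edges of the new graph. Expansion and Cauchy–Schwarz along the paths bound the sum of $u^2$ over the original vertices by $C\ell D$. A second use of Cauchy–Schwarz gives $\sum_xu(x)^2\leqslant C\ell^2D$. Thus $\lambda_2\geqslant1/(C\ell^2)$. We can therefore choose $\ell$ of order $\lambda^{-1/2}$ and $m$ of order $n\sqrt\lambda$ so that the chain is valid, $T\leqslant\ell$ and $M\leqslant m/4$.

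Choose a uniformly random set $\mathcal H$ consisting of half of the paths. Let $\mu$ be proportional to $400$ on the middle third of each path in $\mathcal H$, and to $1$ elsewhere. This is a warm start. Let $f$ be the indicator of the middle ninths of the paths outside $\mathcal H$, so that $\pi(f)\geqslant1/20$.

Let $c_e$ be the number of initial particles in the middle third of path $e$. The answers to queries do not depend on $\mathcal H$. Given the whole run, the law of $\mathcal H$ is therefore proportional to $\prod_{e\in\mathcal H}400^{c_e}$. If $c_e\geqslant1$ and $c_{e'}=0$, exchanging $e$ and $e'$ shows that under this law
$$\mathbb P(e\in\mathcal H,\ e'\notin\mathcal H)\geqslant400\,\mathbb P(e\notin\mathcal H,\ e'\in\mathcal H).$$
Summing over such $e'$ gives $m/2\geqslant400(m/2-M)\,\mathbb P(e\notin\mathcal H)$. Hence $\mathbb P(e\notin\mathcal H)\leqslant1/200$.

Every seen state is within distance $T\leqslant\ell$ of an initial position. A particle can thus end in the middle ninth of $e$ only if $c_e\geqslant1$. It follows that $\mathbb E\hat p(f)\leqslant1/200$. For some fixed $\mathcal H$, we then have $\hat p(f)<1/40$ with probability at least $4/5$, so the swarm is not $1/40$-accurate. ∎

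## 7 Discussions

A histogram on all states is not needed for Nesterov acceleration, but a large swarm is. Collisions among the particles set both the threshold $\sqrt n$ and the error $\sqrt n/M$.

The results have several limitations. The upper and lower bounds match only up to powers of $\kappa$, which we have not optimized. The samplers reduce the number of iterations rather than the total work. They also use relocation and global communication, so they give no guarantee for the aMCMC jump process itself. The lower bounds concern the worst case over unknown graphs and initial laws. They do not exclude smaller swarms for structured targets, or direct importance weighting when $\mu$ is known.

The main question left open is the cold start without an assumption on $\lambda_{k+1}$. Theorem 4(b) shows that about $\sqrt n$ particles are necessary, and breadth-first search shows that $n$ suffice. We do not know the correct exponent when there are many slow modes.
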